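\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\CN}{\mathcal{CN}}

\begin{document}

\title{Upper and Lower Bounds for the Two-Way Capacity of Lossless Reciprocal Fibers With Unknown Mode Coupling}
\author{Claude}
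\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A lossless, reciprocal, strongly coupled $m$-mode fiber without backscattering acts as a Haar unitary matrix in one direction and as its adjoint in the other. We study this two-way Gaussian channel when the matrix is constant over $L$ symbols and is given to neither end. Suppose that all modes are addressed, that both ends have the same per-mode signal-to-noise ratio (SNR) $\rho\ge\rho_0>0$, and that they code adaptively across many independently fading subcarriers. We determine the sum capacity to within $c/L$ nats for every $L$ and $\rho$, where $c$ depends only on $m$ and $\rho_0$. For $L\ge m/2$ it equals
\[
2m\ln(1+\rho)-\frac1L\Big[\frac{m(m+1)}2\ln(1+\rho)+\frac{m^2}2\ln L+O(1)\Big].
\]
At fixed SNR and to first order as $L\to\infty$, the two directions together therefore lose no more than one of them loses without adaptation. For $L\le(m+1)/2$, the sum pre-log is at least $4-2/L$ times that of any half-duplex code with a fixed schedule. We also find the two-way pre-log region of the Jacobi channel with $m_t+m_r\le m$ addressed modes.
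\end{abstract}

\begin{IEEEkeywords}
Two-way channel, noncoherent capacity, reciprocity, space-division multiplexing, Jacobi MIMO channel.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{S}{pace}-division multiplexing raises the throughput of an optical fiber by using many cores or modes at once. When the coupling is strong and the losses are negligible, the transmission matrix is modeled as Haar unitary, and a link that addresses only some of the modes sees a Jacobi matrix \cite{Winzer,DFS,KMV}. Dar, Feder and Shtaif \cite{DFS} computed the ergodic capacity of this channel, and Nafkha and Bonnefoi \cite{NB} enclosed it between closed-form bounds. These results give the receiver the coupling matrix for free, although it has up to $m^2$ real parameters. They also use only half of the scattering matrix from which \cite{KMV,NB} start: the same fiber carries light in the opposite direction, through the adjoint matrix, without echo. We ask how much the fiber can carry in both directions when nobody is given the coupling.

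This is a two-way channel in the sense of Shannon \cite{Shannon}, in which each end may adapt its signal to what it has received. For the Gaussian two-way channel with known gains, Han \cite{Han} proved that adaptation is useless. For one-way block fading with unknown gains \cite{MH}, Zheng and Tse \cite{ZT} found the pre-log in the Rayleigh case, and \cite{NYG} extended it to fading laws of finite power and finite differential entropy. At fixed SNR, the asymptotics of Clarke and Barron \cite{CB} suggest that each receiver pays $\frac12\ln L$ nats per unknown real parameter in a block of length $L$. Reciprocity has been used to track singular vectors \cite{DCG} and to improve the diversity--multiplexing tradeoff \cite{AS}. The closest earlier scheme is that of Du, Tadrous and Sabharwal \cite{DTS}, where a full-duplex base station starts to serve each user once that user has been trained. Its reverse link carries no data. We know of no earlier determination of the two-way capacity of the unknown lossless fiber.

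Our main contribution is a pair of bounds on the sum capacity of the fully addressed fiber. The upper bound holds for all adaptive codes. When coding is across parallel subcarriers, the lower bound meets it to within a constant number of nats \emph{per block}, uniformly in $L$ and in $\rho\ge\rho_0$. The coefficient of $\ln L$ in the total loss is $m^2/2$, whereas it is at least $m^2$ without adaptation. Two mechanisms achieve the bound. At the start of a block, data are written on the inner products that the fiber preserves, including those between counter-propagating fields. Afterwards the two ends steer one common residual matrix to the identity, which pools their observations without any exchange of channel estimates. As a complement, we find the pre-log region of the under-addressed fibers treated in \cite{NB}.

Section~\ref{sec:model} defines the channel and the codes. Section~\ref{sec:bounds} states and proves the bounds. Section~\ref{sec:num} evaluates them, and Section~\ref{sec:conc} concludes.

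\section{Problem formulation}
\label{sec:model}
As in \cite{NB}, an $m$-mode lossless fiber without backscattering has the scattering matrix
\begin{equation}
\mb S=\begin{bmatrix}\mb 0&\mb T^\dag\\ \mb T&\mb 0\end{bmatrix},
\end{equation}
where $\mb T$ is Haar distributed on the unitary group $U(m)$. Terminal $A$ addresses $m_t$ modes at the left end, and terminal $B$ addresses $m_r$ modes at the right end. Let $\bH$ be the $m_r\times m_t$ corner of $\mb T$, and let $\mu$ be its law. A \emph{block} consists of $L$ slots with the same $\bH$:
\begin{equation}
\by_t=\bH\bx_t+\bz_t,\qquad \by'_t=\bH^\dag\bx'_t+\bz'_t,\qquad t=1,\dots,L.
\label{eq:channel}
\end{equation}
Terminal $A$ sends $\bx_t$ and receives $\by'_t$, while $B$ sends $\bx'_t$ and receives $\by_t$. The noise vectors are independent $\CN(\mb 0,\bI)$. Writing reciprocity with $\bH^{\mathsf T}$ gives an equivalent model, since the reverse signals can be conjugated.

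A code uses $N$ blocks with independent matrices, none of which is revealed to the terminals. In the \emph{parallel order}, slot $t$ of all blocks takes place before slot $t+1$ of any block. This describes $N$ subcarriers that modal dispersion has decorrelated \cite{HK}. In the \emph{serial order}, the blocks follow one another in time.

The terminals hold independent uniform messages $W_A$ and $W_B$, of $NLR_A$ and $NLR_B$ nats, and may share independent randomness $\Omega$. Each input is a function of the sender's message, of $\Omega$, and of all outputs that the sender has received so far. The averages of $\E\|\bx_t\|^2$ and $\E\|\bx'_t\|^2$ over all slots and blocks are at most $m_t\rho$ and $m_r\rho$. A pair $(R_A,R_B)$ is achievable if both error probabilities can be made to vanish as $N\to\infty$. The sum capacity $C^{m,\rho}_L$ is the supremum of $R_A+R_B$ when $m_t=m_r=m$ and the order is parallel. A code is \emph{non-adaptive} if its inputs do not depend on the outputs. It is \emph{half-duplex} if a schedule fixed in advance silences one terminal in each slot of each block.

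The bounds are expressed through
\begin{equation}
d_t=\min\{2t-\tfrac32,m\},\qquad D=\sum_{t=1}^Ld_t,\qquad D^\circ=\sum_{t=1}^L\min\{t-\tfrac12,m\}.
\end{equation}
Summation gives
\begin{equation}
D=\begin{cases}L^2-L/2,&L\le(m+1)/2,\\ mL-m(m+1)/4,&L\ge m/2,\end{cases}
\qquad
D^\circ=\begin{cases}L^2/2,&L\le m,\\ mL-m^2/2,&L\ge m.\end{cases}
\label{eq:D}
\end{equation}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\sigma(\cdot)$ for the smallest singular value, $h$ for differential entropy, and $\bx^t=(\bx_1,\dots,\bx_t)$. A number $\rho_0>0$ is fixed throughout. Unless stated otherwise, $c$ denotes a positive constant that depends only on $m$ and $\rho_0$ and may change from line to line. A lower bound on a rate is void when it is negative.

We use two standard facts about an $m\times n$ matrix $\boldsymbol\Gamma$ with independent $\CN(0,1)$ entries, where $n\ge m$.
\begin{itemize}
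\item[(G1)] The probability that $\boldsymbol\Gamma\boldsymbol\Gamma^\dag/n$ is at more than a fixed distance from $\bI$ decays exponentially in $n$.
\item[(G2)] Each diagonal entry of $(\boldsymbol\Gamma\boldsymbol\Gamma^\dag)^{-1}$ is the reciprocal of a gamma variable of shape $n-m+1$. Hence $\E(\boldsymbol\Gamma\boldsymbol\Gamma^\dag)^{-1}=\bI/(n-m)$ for $n>m$, and any fixed moment of $n/\sigma(\boldsymbol\Gamma)^2$ is bounded for large $n$.
\end{itemize}

\section{Tight bounds on the two-way capacity}
\label{sec:bounds}
The upper bound combines a symmetry of the posterior law of $\bH$ with output reference densities, in the spirit of \cite{LM}. The lower bound combines the functional representation of \cite{LEG} with stochastic approximation on $U(m)$.

\subsection{Upper bound}
The first theorem limits every code, however it adapts.

\begin{thm}
\label{thm:upper}
Let $m_t=m_r=m$, $L\ge1$ and $\rho\ge\rho_0$. In either order, every achievable pair satisfies
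\begin{equation}
L(R_A+R_B)\le 2D\ln(1+\rho)-\frac{m^2}2\ln L+c.
\label{eq:upper}
\end{equation}
Every pair achievable by non-adaptive codes satisfies
\begin{equation}
L\max\{R_A,R_B\}\le D^\circ\ln(1+\rho)-\frac{m^2}2\ln L+c.
\label{eq:upperna}
\end{equation}
\end{thm}

We first reduce the problem to one block. This reduction holds for all $m_t$ and $m_r$. List the $NL$ channel uses as they occur, taking simultaneous ones in any order. Condition on $W_A,W_B,\Omega$ and on all outputs at both ends that precede slot $t$ of a given block. The inputs of that slot are then determined. By Bayes' rule the $N$ matrices remain independent, and the matrix of the given block has law proportional to
\begin{equation}
\exp\Big(-\sum_{s<t}\big(\|\by_s-\bH\bx_s\|^2+\|\by'_s-\bH^\dag\bx'_s\|^2\big)\Big)\,\mu(d\bH).
\label{eq:post}
\end{equation}
This expression involves only the past of that block. Within the block, put
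\[
\cF_t=(\bx^t,\bx'^{\,t},\by^{t-1},\by'^{\,t-1}),\qquad \cB_t=(\bx'^{\,t-1},\by^{t-1}).
\]
Then \eqref{eq:post} is also the law of $\bH$ given $\cF_t$. In particular, the inputs of slot $t$ are conditionally independent of $\bH$ given the earlier inputs and outputs of the block.

Apply Fano's inequality and the chain rule to the information between $W_A$ and the outputs at $B$, given $(W_B,\Omega)$. Since $B$ knows $\cB_t$, we obtain
\begin{equation}
LR_A\le\Big\langle\sum_{t=1}^LI_t\Big\rangle+o(1),\qquad
I_t=h(\by_t|\cB_t)-h(\by_t|\cF_t)=I(\cF_t;\by_t|\cB_t).
\label{eq:fano}
\end{equation}
Here $\langle\cdot\rangle$ is the average over blocks, and $o(1)$ refers to $N\to\infty$. The same bound holds for $R_B$, with terms $I'_t$ defined by exchanging the ends. Let $P_t=\E\|\bx_t\|^2$.

\begin{lem}
\label{lem:slot}
Let $m_t=m_r=m$. Suppose that a $k$-dimensional subspace $\mathcal V$, determined by $\cB_t$, contains every $\bx'_s$ with $s<t$ and every $\by_s$ with $s<t$ and $\bx_s\ne\mb 0$. Then
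\[
I_t\le\min\{k+\tfrac12,m\}\ln(1+P_t)+c.
\]
\end{lem}

Proof of Lemma~\ref{lem:slot}: We have $\E\|\by_t\|^2=m+P_t$. For $k=m$, the claim follows from the Gaussian entropy bound and from $h(\by_t|\cF_t)\ge h(\bz_t)$.

Let $k<m$. If a unitary $\boldsymbol\Theta$ fixes $\mathcal V$ pointwise, then $\bH\mapsto\boldsymbol\Theta\bH$ preserves $\mu$ and each term of the exponent in \eqref{eq:post}. So the law of $\by_t$ given $\cF_t$ is invariant under $\boldsymbol\Theta$. Let $\mb a$ and $\mb b$ be the coordinates of $\by_t$ in orthonormal bases of $\mathcal V$ and $\mathcal V^\perp$ determined by $\cB_t$. The direction of $\mb b$ is uniform and independent of $(\cF_t,\mb a,\|\mb b\|)$. Therefore
\[
I_t\le h(\mb a)+h(\|\mb b\|)-h(\mb a,\|\mb b\|\mid\cF_t,\bH).
\]
The first two terms add up to at most $(k+\frac12)\ln(1+P_t)+c$.

Given $(\cF_t,\bH)$, the vectors $\mb a$ and $\mb b$ are independent Gaussians with identity covariance. The conditional density of $\|\mb b\|$ is bounded by $c$, whatever the mean. Indeed, a Gaussian density is a mixture of uniform densities on concentric balls, and the part of a sphere inside a ball has area at most that of the boundary of the ball. Hence the conditional entropy above is at least $-c$. \hfill$\square$

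\medskip
Proof of Theorem~\ref{thm:upper}: Lemma~\ref{lem:slot} always applies with $k=\min\{2t-2,m\}$. It gives
\begin{equation}
I_t\le d_t\ln(1+\rho)+m\ln(1+P_t/\rho)+c.
\label{eq:slot}
\end{equation}
By \eqref{eq:fano}, Jensen's inequality and symmetry,
\begin{equation}
L\max\{R_A,R_B\}\le D\ln(1+\rho)+cL.
\label{eq:crude}
\end{equation}
This proves \eqref{eq:upper} for $L$ below any fixed threshold. We may thus assume that $n=L-m$ is at least $m$ and is large in terms of $m$ and $\rho_0$.

\emph{Step 1: the information about $\bH$ is subtracted once.} Fix a block. Let $\cE_1$ and $\cE_2$ be the expected energies that the two terminals together spend in the first $m$ slots and in the last $n$ slots. Let $\bX,\bY,\bZ,\bY'$ be the $m\times n$ matrices of the last $n$ slots. Let $\gamma$ be the law with independent $\CN(0,1+\rho)$ entries, and let $\cD$ be the relative entropy of the law of $\bY$ with respect to $\gamma$. Then
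\[
\sum_{t>m}h(\by_t|\cB_t)\le h(\bY)=nm\ln\big(\pi e(1+\rho)\big)+\frac{\E\|\bX\|^2-nm\rho}{1+\rho}-\cD.
\]
The same holds for $\bY'$, where we drop the relative entropy. Put $J_t=I(\bH;\bx^t,\bx'^{\,t},\by^t,\by'^{\,t})$. By the conditional independence noted after \eqref{eq:post},
\[
h(\by_t|\cF_t)+h(\by'_t|\cF_t)\ge h(\by_t,\by'_t|\cF_t)=2m\ln(\pi e)+J_t-J_{t-1}.
\]
Consequently,
\begin{equation}
\sum_{t>m}(I_t+I'_t)\le2nm\ln(1+\rho)+\frac{\cE_2-2nm\rho}{1+\rho}+J_m-(J_L+\cD).
\label{eq:once}
\end{equation}

\emph{Step 2: an upper bound on $J_m$.} The group $U(m)$ is a compact manifold of dimension $m^2$. For $\epsilon\le1$ it has an $\epsilon$-net with at most $c\epsilon^{-m^2}$ points. Let $\bH_\epsilon$ be the point of the net nearest to $\bH$. Given $\bH_\epsilon$ and $\cF_t$, the outputs of slot $t$ carry at most
\[
\E\|(\bH-\bH_\epsilon)\bx_t\|^2+\E\|(\bH-\bH_\epsilon)^\dag\bx'_t\|^2
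\]
nats about $\bH$. Thus $J_m\le\ln(c\epsilon^{-m^2})+\epsilon^2\cE_1$. With $\epsilon^2=1/(1+\cE_1)$, this yields
\begin{equation}
J_m\le\frac{m^2}2\ln\rho+\frac{m^2}2\ln(1+\cE_1/\rho)+c.
\label{eq:Jm}
\end{equation}

\emph{Step 3: a lower bound on $J_L+\cD$.} We show that a code which keeps $J_L$ small must have a large $\cD$. Let $\hat\bH$ be a unitary matrix nearest to $\bY\bX^\dag(\bX\bX^\dag)^{-1}$, or $\bI$ if the inverse does not exist. Then
\begin{equation}
\|\bH-\hat\bH\|\le\min\big\{2\sqrt m,\ 2\|\bZ\bX^\dag\|/\sigma(\bX)^2\big\}.
\label{eq:ls}
\end{equation}
Put $\Lambda=\ln(1+n\rho\|\bH-\hat\bH\|^2)$. A ball of radius $r$ has Haar measure at most $cr^{m^2}$, so $\int e^{-m^2\Lambda}\mu(d\bH)\le c(n\rho)^{-m^2/2}$ for each fixed $\hat\bH$. Using the normalized function $e^{-m^2\Lambda}$ as a trial posterior density, we get
\begin{equation}
J_L\ge\frac{m^2}2\ln(n\rho)-m^2\E\Lambda-c.
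\label{eq:trial}
\end{equation}

Define
\[
\xi=\frac{\sigma(\bY)^2}{n(1+\rho)},\qquad \zeta=\frac{\|\bZ\|_{\rm op}^2}n,\qquad \eta=(1+\rho_0)^{1/4}>1.
\]
If $\sigma(\bY)\ge\eta\|\bZ\|_{\rm op}$, then $\sigma(\bX)\ge(1-1/\eta)\sigma(\bY)$, and \eqref{eq:ls} gives
\[
\Lambda\le c+\ln\Big(1+\frac{\|\bZ\bX^\dag\|^2}{n\rho}\Big)+2\ln(1+1/\xi).
\]
Otherwise $\xi(1+\rho)<\eta^2\zeta$, which forces $\zeta>\eta$ or $\xi<1/\eta$. In this case the first bound in \eqref{eq:ls} gives
\[
\Lambda\le c+\ln n+\ln(1+\rho)\le c+\ln n+\ln(1+\zeta)+\ln(1+1/\xi).
\]
In both cases,
\[
\Lambda\le c+\ln\Big(1+\frac{\|\bZ\bX^\dag\|^2}{n\rho}\Big)+\ln(1+\zeta)+1_{\{\zeta>\eta\}}\ln n+\phi(\bY),
\]
where $\phi(\bY)=2\ln(1+1/\xi)+1_{\{\xi<1/\eta\}}\ln n$.

Each $\bz_t$ is independent of $\bx^t$ and of the earlier noise, so $\E\|\bZ\bX^\dag\|^2=m\E\|\bX\|^2\le m\cE_2$. The two terms in $\zeta$ have bounded means, by $\E\zeta\le m$ and (G1). Facts (G1) and (G2) and the Cauchy--Schwarz inequality give $\int e^{m^2\phi}d\gamma\le c$ for large $n$. The variational formula for relative entropy then gives $m^2\E\phi(\bY)\le\cD+c$. Substituting in \eqref{eq:trial},
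\begin{equation}
J_L+\cD\ge\frac{m^2}2\ln(n\rho)-m^2\ln\Big(1+\frac{m\cE_2}{n\rho}\Big)-c.
\label{eq:JL}
\end{equation}

\emph{Step 4: averaging.} Use \eqref{eq:slot} in both directions for $t\le m$, and add \eqref{eq:once}, bounded by \eqref{eq:Jm} and \eqref{eq:JL}. Any fixed multiple of $\ln(1+\cE_1/\rho)$ is at most $c+\cE_1/(1+\rho)$. Hence
\[
\sum_{t=1}^L(I_t+I'_t)\le2D\ln(1+\rho)-\frac{m^2}2\ln n+\frac{\cE_1+\cE_2-2nm\rho}{1+\rho}+m^2\ln\Big(1+\frac{m\cE_2}{n\rho}\Big)+c.
\]
We have $\langle\cE_1+\cE_2\rangle\le2Lm\rho$ and $n=L-m\ge L/2$. So the block averages of the two energy terms are at most $c$, and \eqref{eq:upper} follows from \eqref{eq:fano}.

For a non-adaptive code, the inputs of $B$ have no effect on the link from $A$ to $B$, and we may set them to zero. Lemma~\ref{lem:slot} then applies with $k=\min\{t-1,m\}$, which replaces $D$ by $D^\circ$. In Step~1, $h(\by_t|\cF_t)$ alone now equals $m\ln(\pi e)+J_t-J_{t-1}$. Steps 1--4, with the reverse terms omitted, give \eqref{eq:upperna} for $R_A$. The bound on $R_B$ is symmetric. \hfill$\square$

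\medskip
The same lemma limits half-duplex operation.

\begin{cor}
\label{cor:hd}
Let $m_t=m_r=m$ and $\rho\ge\rho_0$. In either order, adaptive half-duplex codes satisfy $R_A+R_B\le(D^\circ/L)\ln(1+\rho)+c$.
\end{cor}

Proof of Corollary~\ref{cor:hd}: In each slot, one of $I_t$ and $I'_t$ vanishes. Each earlier slot contributes one vector to $\mathcal V$, so Lemma~\ref{lem:slot} applies to the other term with $k=\min\{t-1,m\}$. Conclude as for \eqref{eq:crude}. \hfill$\square$

\subsection{Lower bound}
The second theorem shows that \eqref{eq:upper} is attained in the parallel order, up to the value of the constant.

\begin{thm}
\label{thm:lower}
Let $m_t=m_r=m$, $L\ge1$ and $\rho\ge\rho_0$. In the parallel order, the pair $(R,R)$ is achievable with
\begin{equation}
LR=D\ln(1+\rho)-\frac{m^2}4\ln L-c.
\label{eq:lower}
\end{equation}
In either order, $(R,R)$ is achievable with $LR=D\ln(1+\rho)-cL$.
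\end{thm}

Without noise, unitarity and reciprocity give, for $s<t$,
\begin{equation}
\by_s^\dag\by_t=\bx_s^\dag\bx_t,\qquad \bx_s'^{\dag}\by_t=\by_s'^{\dag}\bx_t,\qquad\|\by_t\|^2=\|\bx_t\|^2.
\label{eq:inv}
\end{equation}
Terminal $A$ controls the right-hand sides, and terminal $B$ observes the left-hand sides. They contain $2d_t$ free real numbers. The next lemma lets both ends modulate such quantities at the same time, while their inputs remain exactly white Gaussian.

The \emph{nominal law} of a block is the one in which all inputs are independent $\CN(\mb 0,\rho\bI)$ vectors, independent of $\bH$ and of the noise. We use the strong functional representation lemma \cite[Theorem 1 and (1)]{LEG}. It states that if $I=I(\bu;\boldsymbol\Sigma)<\infty$, then $\bu$ can be realized as $f(\boldsymbol\Sigma,S)$, where $S$ is independent of $\boldsymbol\Sigma$ and the discrete conditional entropy satisfies, in nats,
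\begin{equation}
\mathrm H(\bu|S)\le I+\ln\big(16(1+I/\ln2)\big)\le I+\ln(16+24I).
\label{eq:sfrl}
\end{equation}
Its application to a one-way channel with state is given in \cite[Section V]{LEG}.

\begin{lem}
\label{lem:white}
Let $m_t,m_r\le m$ and $\tau\le L$. For $t\le\tau$, let $\boldsymbol\Sigma_t$ be a function of $(\bx^{t-1},\by'^{\,t-1})$ and $\bu_t$ a function of $(\boldsymbol\Sigma_t,\bx_t)$. Let $\bv_t$ be a function of $(\bx'^{\,t-1},\by^t)$ with values in the same Euclidean space as $\bu_t$. Assume that $h(\bu_t)$ and $h(\bu_t|\boldsymbol\Sigma_t)$ are finite under the nominal law. Let similar functions be given for the reverse direction.

Then, in either order, there are codes for the first $\tau$ slots whose blocks are independent and have the nominal law. Their slot $t$ reliably carries from $A$ to $B$ any number of nats per block below
\begin{equation}
h(\bu_t|\boldsymbol\Sigma_t)-h(\bv_t-\bu_t)-\ln\big(16+24I(\bu_t;\boldsymbol\Sigma_t)\big),
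\label{eq:white}
\end{equation}
and simultaneously the corresponding number from $B$ to $A$.
\end{lem}

Proof of Lemma~\ref{lem:white}: Choose $(S_t,f_t)$ as in \eqref{eq:sfrl} for the nominal law of $(\boldsymbol\Sigma_t,\bu_t)$. For each slot and direction, draw an independent codebook of words of length $N$, with independent letters distributed as $S_t$. In each block, $A$ computes $\bu_t=f_t(\boldsymbol\Sigma_t,S_t)$ from its code letter. It then draws $\bx_t$ from the nominal conditional law given $(\boldsymbol\Sigma_t,\bu_t)$. Terminal $B$ acts in the same way.

Suppose that the first $t-1$ slots have the nominal law. The letters of slot $t$ and the new random draws are independent of $\bH$, of the noise and of the past. Conditionally on all of these, $\bx_t$ and $\bx'_t$ are therefore independent $\CN(\mb 0,\rho\bI)$ vectors. By induction the blocks have the nominal law, and they are independent.

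The pairs $(S_t,\bv_t)$ are thus independent and identically distributed across blocks. The random coding argument achieves every rate below
\[
I(S_t;\bv_t)\ge I(\bu_t;\bv_t)-\mathrm H(\bu_t|S_t)\ge h(\bu_t)-h(\bv_t-\bu_t)-\mathrm H(\bu_t|S_t).
\]
By \eqref{eq:sfrl}, the last expression is at least \eqref{eq:white}. \hfill$\square$

\medskip
Proof of Theorem~\ref{thm:lower}:

\emph{Step 1: signaling on the invariants.} In slot $t$, let $r=\min\{2t-2,m\}$. Let $\boldsymbol\Sigma_t$ and $\tilde{\boldsymbol\Sigma}_t$ consist of the first $r$ columns of
\[
[\bx_1,\by'_1,\bx_2,\by'_2,\dots]\qquad\text{and}\qquad[\by_1,\bx'_1,\by_2,\bx'_2,\dots],
\]
respectively. Take $\bu_t=(\boldsymbol\Sigma_t^\dag\bx_t,\|\bx_t\|^2)$ and $\bv_t=(\tilde{\boldsymbol\Sigma}_t^\dag\by_t,\|\by_t\|^2)$, omitting the last coordinate when $r=m$. These vectors have real dimension $2d_t$.

Under the nominal law, the columns of $\boldsymbol\Sigma_t$ are independent Gaussians of covariance $\rho\bI$ or $(1+\rho)\bI$. Given $\boldsymbol\Sigma_t$, the vector $\boldsymbol\Sigma_t^\dag\bx_t$ is Gaussian with covariance $\rho\boldsymbol\Sigma_t^\dag\boldsymbol\Sigma_t$. If $r<m$ and this vector is also given, $\|\bx_t\|^2$ is a constant plus $\rho$ times a gamma variable of shape $m-r$. Together with $\E\|\bu_t\|^2\le c\rho^2$, this shows that
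\[
2d_t\ln\rho-c\le h(\bu_t|\boldsymbol\Sigma_t)\le h(\bu_t)\le2d_t\ln\rho+c.
\]
The columns of $\tilde{\boldsymbol\Sigma}_t-\bH\boldsymbol\Sigma_t$ are of the form $\bz_s$ or $-\bH\bz'_s$. Hence $\E\|\bv_t-\bu_t\|^2\le c\rho$ and $h(\bv_t-\bu_t)\le d_t\ln\rho+c$. By Lemma~\ref{lem:white}, slot $t$ carries $d_t\ln(1+\rho)-c$ nats in each direction.

Using this scheme in all slots proves the second assertion, and proves \eqref{eq:lower} for $L\le m$. Now let $L>m$ and let the order be parallel. We use the scheme in the first $m$ slots only. Since $d_t=m$ afterwards, it remains to show that each direction loses at most $\frac{m^2}4\ln L+c$ nats in total over the later slots, relative to $m\ln(1+\rho)$ per slot.

\emph{Step 2: one residual for both directions.} In each block, $A$ keeps a unitary matrix $\bV_A$ and $B$ keeps a unitary matrix $\bV_B$. They send $\bx_t=\bV_A\mb s_t$ and $\bx'_t=\bV_B\mb s'_t$. Here $\mb s_t$ and $\mb s'_t$ are letters of independent $\CN(\mb 0,\rho\bI)$ codebooks, one for each slot and direction. The terminals form
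\begin{equation}
\mb w_t=\bV_B^\dag\by_t=\bG\mb s_t+\bV_B^\dag\bz_t,\qquad
\mb w'_t=\bV_A^\dag\by'_t=\bG^\dag\mb s'_t+\bV_A^\dag\bz'_t,
\end{equation}
where $\bG=\bV_B^\dag\bH\bV_A$. Put $\boldsymbol\Delta=\bG-\bI$.

The two codewords of slot $t$ are decoded across the $N$ blocks before slot $t+1$, and the decoded letters are used to update $\bV_A$ and $\bV_B$. We analyze the system in which the updates use the true letters. It agrees with the actual system until the first decoding error, and there are only $2L$ codewords. Its blocks are independent and identically distributed, so slot $t$ supports every rate below $I(\mb s_t;\mb w_t)$. The power constraint holds even after an error, because $\bV_A$ and $\bV_B$ are unitary.

The matrix $\bG$ is unitary and independent of $\mb s_t$. Hence $\mb w_t\sim\CN(\mb 0,(1+\rho)\bI)$, and
\begin{equation}
m\ln(1+\rho)-I(\mb s_t;\mb w_t)\le h(\mb w_t-\mb s_t)-m\ln(\pi e)\le\rho\,\E\|\boldsymbol\Delta\|^2.
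\label{eq:loss}
\end{equation}
The same bounds hold in the reverse direction.

Divide the slots $t>m$ into epochs indexed by $j=j_0,j_0+1,\dots$, of lengths $n_j=j^3-(j-1)^3$. Here $j_0$ is a large constant depending on $m$, and the last epoch is cut at slot $L$. The matrices $\bV_A,\bV_B$ are frozen during an epoch. At its end, $B$ computes the least-squares estimate $\bG+\bN_B$ of $\bG$ from the pairs $(\mb s_t,\mb w_t)$ of the epoch. Likewise $A$ estimates $\bG^\dag$ and takes the adjoint, obtaining $\bG+\bN_A$.

The errors $\bN_A$ and $\bN_B$ are centered, independent of each other, and independent of $\bG$. By (G2), each has uncorrelated real coordinates of variance $1/(2\rho(n_j-m))$. Let $\Pi(\mb M)=(\mb M-\mb M^\dag)/2$ be the orthogonal projection onto the skew-Hermitian matrices, which form a real space of dimension $m^2$. With $\nu=\|\bN_A\|+\|\bN_B\|$, and $j_0$ large enough for (G2), we have
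\begin{equation}
\E\|\Pi(\bN_A+\bN_B)\|^2=\frac{m^2}{\rho(n_j-m)},\qquad \E\nu^{34}\le c(\rho j^2)^{-17}.
\label{eq:noise}
\end{equation}

\emph{Step 3: the first epoch.} Let $\bX_0$ and $\bY_0=\bH\bX_0+\bZ_0$ be the $m\times m$ matrices of the first $m$ slots. Initialize $\bV_A$ and $\bV_B$ by the polar decompositions $\bX_0=\bV_A\mb P$ and $\bY_0=\bV_B\mb Q$. Then $\bV_B^\dag\bZ_0=\mb Q-\bG\mb P$ and $\bZ_0^\dag\bH\bV_A=\mb Q\bG-\mb P$. Subtracting,
\[
\mb Q\boldsymbol\Delta+\boldsymbol\Delta\mb P=\bZ_0^\dag\bH\bV_A-\bV_B^\dag\bZ_0.
\]
Since $\mb Q\succeq\mb 0$ and $\mb P\succeq\sigma(\bX_0)\bI$, it follows that $\|\boldsymbol\Delta\|\le2\|\bZ_0\|/\sigma(\bX_0)$. By (G2), $\E\ln(1+\rho\|\boldsymbol\Delta\|^2)\le c$. The reference density proportional to $(1+\|\mb w\|^2)^{-m-1}$ on $\mathbb C^m$ now gives
\[
h(\mb w_t-\mb s_t)\le c+(m+1)\,\E\ln(1+\|\mb w_t-\mb s_t\|^2)\le c.
\]
By the first inequality in \eqref{eq:loss}, epoch $j_0$ loses at most $c$ nats.

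A \emph{reset} replaces $\bV_B$ by $\bV_B\mb U$, where $\mb U$ is a unitary matrix nearest to $\bG+\bN_B$. It satisfies $\|\mb U^\dag\bG-\bI\|\le2\|\bN_B\|$. At the end of epoch $j_0$, terminal $B$ resets and $A$ does nothing. Write $\boldsymbol\Delta_j$ for the value of $\boldsymbol\Delta$ after the update that ends epoch $j$. Then $\rho\,\E\|\boldsymbol\Delta_{j_0}\|^2\le c$.

\emph{Step 4: joint tracking.} For $j>j_0$, put
\[
\kappa=\frac{n_j}{2j^3},\qquad\theta=\rho^{-1/2}j^{-7/8},\qquad
\mb K_A=\kappa\Pi(\bG+\bN_A),\qquad \mb K_B=\kappa\Pi(\bG+\bN_B).
\]
We take $j_0$ large enough that $\kappa\le1/8$. At the end of epoch $j$, terminal $A$ replaces $\bV_A$ by $\bV_Ae^{-\mb K_A}$. Terminal $B$ resets if $\|\bG+\bN_B-\bI\|>\theta$, and otherwise replaces $\bV_B$ by $\bV_Be^{\mb K_B}$. We claim that
\begin{equation}
\|\boldsymbol\Delta_j\|\le\|\mb M_j\|+c\kappa\theta^2+c\nu1_{\{\nu>\theta/10\}},\qquad
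\mb M_j=(1-2\kappa)\boldsymbol\Delta_{j-1}-\kappa\Pi(\bN_A+\bN_B).
\label{eq:claim}
\end{equation}

Let $\delta=\|\boldsymbol\Delta_{j-1}\|$. Since $\Pi(\bI)=\mb 0$, both $\|\mb K_A\|$ and $\|\mb K_B\|$ are at most $\kappa(\delta+\nu)$. Also $\|\mb M_j\|\ge3\delta/4-\nu/8$. For skew-Hermitian $\mb K$ we have $\|e^{\mb K}-\bI\|\le\|\mb K\|$ and $\|e^{\mb K}-\bI-\mb K\|\le\|\mb K\|^2/2$.

Suppose that $B$ resets. Then
\[
\|\boldsymbol\Delta_j\|\le2\nu+\frac{\delta+\nu}8\le\|\mb M_j\|+\frac{18\nu-5\delta}8.
\]
This gives \eqref{eq:claim} when $\nu>\theta/10$. When $\nu\le\theta/10$, the reset condition implies $\delta\ge\theta-\nu\ge9\nu$, so the last fraction is not positive.

Suppose that $B$ does not reset. Then $\delta\le\theta+\nu$, and the new residual is $e^{-\mb K_B}\bG e^{-\mb K_A}$. When $\nu>\theta/10$, we get $\|\boldsymbol\Delta_j\|\le\delta+2\kappa(\delta+\nu)\le c\nu$. When $\nu\le\theta/10$, expansion of the exponentials gives
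\[
\|\boldsymbol\Delta_j-(\boldsymbol\Delta_{j-1}-\mb K_A-\mb K_B)\|\le c\kappa\theta^2.
\]
Unitarity of $\bG$ implies $\Pi(\bG)=\boldsymbol\Delta_{j-1}+\frac12\boldsymbol\Delta_{j-1}^\dag\boldsymbol\Delta_{j-1}$. The matrix in parentheses thus differs from $\mb M_j$ by at most $\kappa\delta^2\le c\kappa\theta^2$ in norm. This proves \eqref{eq:claim}.

\emph{Step 5: summing the losses.} By \eqref{eq:noise},
\[
\E[\nu^21_{\{\nu>\theta/10\}}]\le(10/\theta)^{32}\,\E\nu^{34}\le c\rho^{-1}j^{-6}.
\]
Put $\alpha_j=j^3(\rho\,\E\|\boldsymbol\Delta_j\|^2)^{1/2}$. Note that $1-2\kappa=(j-1)^3/j^3$ and $j^3\sqrt\rho\,\kappa\theta^2\le cj^{1/4}$. The two terms of $\mb M_j$ are uncorrelated. Taking root mean squares in \eqref{eq:claim} therefore gives
\[
\alpha_j\le\Big(\alpha_{j-1}^2+\frac{m^2}4\,\frac{n_j^2}{n_j-m}\Big)^{1/2}+cj^{1/4},\qquad\alpha_{j_0}\le c.
\]
We iterate with the inequality $\sqrt{(a+b)^2+v}\le\sqrt{a^2+v}+b$ for $a,b,v\ge0$. Since $\sum_{j_0<i\le j}n_i^2/(n_i-m)\le j^3+cj$, we obtain $\alpha_j\le\frac m2j^{3/2}+cj^{5/4}$.

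By \eqref{eq:loss}, the loss of each direction in epoch $j+1$ is at most
\[
n_{j+1}\frac{\alpha_j^2}{j^6}\le\frac{3m^2}{4j}+cj^{-5/4}.
\]
Only indices $j\le cL^{1/3}$ occur. The losses sum to at most $\frac{m^2}4\ln L+c$, which establishes \eqref{eq:lower}. \hfill$\square$

\medskip
Together, the two theorems determine the capacity.

\begin{cor}
\label{cor:cap}
Let $m_t=m_r=m$. For all $L\ge1$ and $\rho\ge\rho_0$,
\begin{equation}
\Big|C^{m,\rho}_L-\frac{2D}L\ln(1+\rho)+\frac{m^2}2\,\frac{\ln L}L\Big|\le\frac cL.
\label{eq:cap}
\end{equation}
Moreover, in either order, the capacity region is within $c$ nats in each coordinate of the square $[0,(D/L)\ln(1+\rho)]^2$.
\end{cor}

Proof of Corollary~\ref{cor:cap}: The first statement follows from \eqref{eq:upper} and \eqref{eq:lower}. The second follows from \eqref{eq:crude} and the second assertion of Theorem~\ref{thm:lower}. \hfill$\square$

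\medskip
At fixed SNR, full coupling is not needed. The next statement covers, for example, uncoupled cores and fibers that mix only within mode groups.

\begin{cor}
\label{cor:group}
Let $m_t=m_r=m$, and let $\bH$ be Haar distributed on a closed subgroup $\mathcal U$ of $U(m)$ of dimension $g$. Fix $\rho>0$. In the parallel order, as $L\to\infty$, the sum capacity is
\[
2m\ln(1+\rho)-\frac g2\,\frac{\ln L}L+O(1/L).
\]
The sum rate of non-adaptive codes is at most $2m\ln(1+\rho)-g(\ln L)/L+O(1/L)$.
\end{cor}

Proof of Corollary~\ref{cor:group}: Constants may now depend on $\mathcal U$ and $\rho$. In both proofs, take nearest points in $\mathcal U$ instead of $U(m)$.

In the proof of Theorem~\ref{thm:upper}, replace Lemma~\ref{lem:slot} by the bound $I_t\le m\ln(1+P_t)$. The group $\mathcal U$ has $\epsilon$-nets of size $c\epsilon^{-g}$, and its balls of radius $r$ have measure at most $cr^g$. So $g/2$ replaces $m^2/2$ in \eqref{eq:Jm}, \eqref{eq:trial} and \eqref{eq:JL}.

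In the proof of Theorem~\ref{thm:lower}, discard the first $m$ slots and start from $\bV_A=\bV_B=\bI$. These slots and the first epoch lose $O(1)$ nats. Let $\Pi$ be the orthogonal projection onto the Lie algebra of $\mathcal U$, so that $\bG$ stays in $\mathcal U$. Then $g$ replaces $m^2$ in \eqref{eq:noise}. Since $\mathcal U$ is a compact smooth submanifold, $\|\Pi(\bG)-(\bG-\bI)\|\le c\|\bG-\bI\|^2$ on $\mathcal U$. This is all that Step~4 requires, and Step~5 is unchanged. \hfill$\square$

\subsection{Under-addressed fibers}
We finally turn to the range $m_t+m_r\le m$ of the theorems in \cite{NB}. Only the middle identity in \eqref{eq:inv} survives there. It offers $t-1$ streams in slot $t$. For a single direction, this count is already visible in the sequential training of \cite{DTS}. We show that both directions attain it together and that no code does better.

\begin{thm}
\label{thm:jacobi}
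Let $m_t+m_r\le m$, $m_0=\min\{m_t,m_r\}$, $\rho\ge3$ and $D_J=\sum_{t=1}^L\min\{t-1,m_0\}$. There is a constant $c$, depending only on $m$ and $L$, such that in either order $(R,R)$ is achievable with $LR=D_J\ln\rho-c$, and every achievable pair satisfies
\[
L\max\{R_A,R_B\}\le D_J\ln\rho+m_0\ln\ln\rho+c.
\]
In particular, the pre-log region is the square $[0,D_J/L]^2$.
\end{thm}

Proof of Theorem~\ref{thm:jacobi}: \emph{Achievability.} For $t\ge2$, put $r=\min\{t-1,m_0\}$. Apply Lemma~\ref{lem:white} with
\[
\boldsymbol\Sigma_t=[\by'_1,\dots,\by'_r],\qquad\bu_t=\boldsymbol\Sigma_t^\dag\bx_t,\qquad\bv_t=[\bx'_1,\dots,\bx'_r]^\dag\by_t.
\]
The entries of $\bv_t-\bu_t$ are $\bx_s'^\dag\bz_t-\bz_s'^\dag\bx_t$. Second moments give $h(\bv_t-\bu_t)\le r\ln\rho+c$ and $h(\bu_t)\le2r\ln\rho+c$.

The matrix $\boldsymbol\Sigma_t$ is distributed as $(\bI+\rho\bH^\dag\bH)^{1/2}\boldsymbol\Gamma$, where $\boldsymbol\Gamma$ is an independent $m_t\times r$ standard Gaussian matrix. The QR decomposition of $\boldsymbol\Gamma$ and the unitary invariance of $\bH$ give
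\[
h(\bu_t|\boldsymbol\Sigma_t)=r\ln(\pi e\rho)+\E\ln\det(\boldsymbol\Gamma^\dag\boldsymbol\Gamma)+\E\ln\det(\bI+\rho\bH_r^\dag\bH_r),
\]
where $\bH_r$ is the $m_r\times r$ corner of $\mb T$. The last term is a coherent Jacobi capacity at per-mode SNR $\rho$. By \cite[Theorem 2]{NB}, it is at least $r\ln(1+\beta\rho)$ for some $\beta>0$ that depends only on $r,m_r,m$. So \eqref{eq:white} is at least $r\ln\rho-c$. The reverse direction is symmetric.

\emph{Converse.} We may assume $m_t\le m_r$. Write $\bH=\mb Q\tilde\bH$, where $\mb Q$ is a uniform $m_r\times m_0$ isometry and $\tilde\bH$ is an independent bi-unitarily invariant square matrix. Reveal $\mb Q$ to both terminals, together with the noise at $B$ orthogonal to its range, by including them in $\Omega$. What remains is \eqref{eq:channel} with matrix $\tilde\bH$ and with $B$'s input replaced by $\mb Q^\dag\bx'_t$, which has no more energy.

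By the Jacobi eigenvalue law \cite{DFS}, $\tilde\bH$ has density proportional to
\[
\det(\tilde\bH^\dag\tilde\bH)^{m_r-m_t}\det(\bI-\tilde\bH^\dag\tilde\bH)^{m-m_t-m_r}
\]
on the contractions. Its relative entropy with respect to the standard Gaussian law is therefore finite. The same is true of $\tilde\bH^\dag$, so it suffices to bound $R_A$ through \eqref{eq:fano} for the square channel.

Let $\tau=\min\{L,m_0\}$ and $k_t=m_0-t+1$. Let $\bX_t,\bY_t,\bZ_t$ collect the first $t$ slots, and put
\[
v_t=1+\bx_t^\dag(\bI+\bX_{t-1}\bX_{t-1}^\dag)^{-1}\bx_t.
\]
If the prior in \eqref{eq:post} were standard Gaussian, the posterior would be Gaussian, with independent rows in an eigenbasis of $\sum_{s<t}\bx'_s\bx_s'^\dag$. For $t\le\tau$, at least $k_t$ of these basis vectors are null vectors. Along them $\by_t$ would have conditional variance $v_t$, and along the others at least $1$. The resulting predictive density of $\by_t$ is thus at most $\pi^{-m_0}v_t^{-k_t}$.

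By the chain rule and data processing, the expected relative entropies of the true predictive laws with respect to these Gaussian ones sum to at most that of the priors. Hence
\begin{equation}
\sum_{t\le\tau}h(\by_t|\cF_t)\ge\sum_{t\le\tau}k_t\,\E\ln v_t-c.
\label{eq:j1}
\end{equation}

For $t\le\tau$, let $\mb b_t\in\mathbb C^{k_t}$ be the component of $\by_t$ orthogonal to $\by_1,\dots,\by_{t-1}$. Polar coordinates give
\[
h(\mb b_t)\le k_t\E\ln\|\mb b_t\|^2+h(\ln\|\mb b_t\|^2)+c.
\]
Because of the fresh noise, $\Pr(\|\mb b_t\|^2\le\epsilon)\le\epsilon$. It follows that $\E\big|\ln\|\mb b_t\|^2\big|\le1+\ln(1+m_0+P_t)$. Every real variable $U$ satisfies $h(U)\le\ln(2e\,\E|U|)$. Bounding the other $t-1$ coordinates of $\by_t$ by their second moment, we find
\begin{equation}
h(\by_t|\cB_t)\le(t-1)\ln(1+P_t)+k_t\E\ln\|\mb b_t\|^2+\ln\ln(3+P_t)+c.
\label{eq:j2}
\end{equation}

Since $\bY_s=[\tilde\bH\ \bZ_s]\left[\begin{smallmatrix}\bX_s\\ \bI\end{smallmatrix}\right]$, we have, for each $s\le\tau$,
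\[
\prod_{t\le s}\|\mb b_t\|^2=\det(\bY_s^\dag\bY_s)\le\|[\tilde\bH\ \bZ_s]\|^{2s}\det(\bI+\bX_s^\dag\bX_s)=\|[\tilde\bH\ \bZ_s]\|^{2s}\prod_{t\le s}v_t.
\]
So every partial sum of $\E\ln(\|\mb b_t\|^2/v_t)$ is at most $c$. The weights $k_t$ are positive and decreasing, and summation by parts gives $\sum_{t\le\tau}k_t\E\ln(\|\mb b_t\|^2/v_t)\le c$.

Sum \eqref{eq:j2} over $t\le\tau$ and subtract \eqref{eq:j1}. For $t>\tau$, use $I_t\le m_0\ln(1+P_t)$. Jensen's inequality over the blocks completes the proof. \hfill$\square$

\section{Numerical results}
\label{sec:num}
Table~\ref{tab} evaluates \eqref{eq:D}. The entries are exact coefficients of $\ln\rho$, per block and per direction, and involve no simulation.

\begin{table}[h]
\centering
\caption{High-SNR coefficients for the fully addressed fiber}
\label{tab}
\begin{tabular}{ccccc}
\toprule
$m$&$L$&Non-adaptive bound $D^\circ$&Two-way capacity $D$&Known channel $mL$\\
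\midrule
2&2&2&2.5&4\\
6&3&4.5&7.5&18\\
6&12&54&61.5&72\\
16&8&32&60&128\\
16&32&384&444&512\\
128&64&2048&4064&8192\\
\bottomrule
\end{tabular}
\end{table}

Adaptation raises both pre-logs whenever $m\ge2$ and $L\ge2$. This includes the two polarizations of a single-mode fiber. By Corollary~\ref{cor:hd}, the column $D^\circ$ also bounds the \emph{sum} of the two directions in half-duplex operation, whereas full duplex attains $2D$. For $L\le(m+1)/2$, the ratio $2D/D^\circ$ is $4-2/L$. It equals $3.75$ at $m=16$, $L=8$, well above the factor two usually associated with full duplex.

For $m_t+m_r\le m$, the matrix $\bH$ has finite differential entropy. The non-adaptive coefficient is then $M(L-M)$, with $M=\min\{m_0,\lfloor L/2\rfloor\}$ \cite{NYG}. For $L\ge2m_0$, Theorem~\ref{thm:jacobi} lowers the loss of each direction from $m_0^2$ to $m_0(m_0+1)/2$.

\section{Conclusion}
\label{sec:conc}
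We have determined the two-way sum capacity of a fully addressed lossless reciprocal fiber with unknown Haar coupling, for equal SNRs $\rho\ge\rho_0$ and coding across parallel subcarriers. The error is a constant per block, uniformly in the SNR and the block length. At fixed SNR, each real parameter of the coupling costs $\frac12\ln L$ nats once for the two directions together. We have also found the pre-log region for $m_t+m_r\le m$.

The constants are not explicit, and the model neglects backscattering, propagation delay and decoding delay. Two questions remain open. The first is the coefficient of $\ln L$ in the serial order, where our upper bound holds but the tracking scheme cannot decode in time. The second is the pre-log region when $m_t+m_r>m$ and some modes are not addressed.

\end{document}
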